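# An Explicit Iterative Method for Possibly Inconsistent Generalized Split Feasibility and Fixed Point Problems in Uniformly Smooth, p-Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ and $U$ be demiclosed demigeneralized mappings, $A$ a maximal monotone operator and $B$ a bounded linear operator. Ugwunnadi, Jolaoso and Okeke gave a strongly convergent method for finding $x\in C=F(T)\cap A^{-1}(0)$ with $Bx\in F(U)$, provided that such a point exists. We extend their result to problems that may have no solution, in uniformly smooth, $p$-uniformly convex spaces. We assume that $\operatorname{dist}(Bx,F(U))$ attains its minimum $\Delta$ on $C$ and that $\Delta$ is stable. Stability is automatic if the problem is consistent or a bound on one minimizer is known. For any prescribed $\tau>1$, our explicit method converges strongly to a point of $C$ whose discrepancy is at most $\tau\Delta$, without knowledge of $\Delta$. In the consistent case the limit is the one in their theorem. If $C$ and $F(U)$ have interior points, stability is not needed and the limit is an exact minimizer. A variant is exact under a Hölder error bound with unknown constants. We also show that no method based on evaluations of $T$, even a randomized one, can achieve $\tau=1$ in general or dispense with both stability and the interior condition. This holds already for firmly nonexpansive mappings of $\mathbb R^3$.

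**Keywords:** demigeneralized mapping; inconsistent split feasibility problem; least-squares solution; strong convergence; Banach spaces

**MSC:** 47J25; 47H09; 65K15; 90C25

## 1. Introduction

Given closed convex subsets $D$ and $Q$ of two Hilbert spaces and a bounded linear operator $B$ between them, the Split Feasibility Problem (SFP) of Censor and Elfving [1] asks for $x\in D$ with $Bx\in Q$. Takahashi, Xu and Yao [2] replaced $D$ by the zero set of a maximal monotone operator $A$, and $Q$ by the fixed point set $F(U)$ of a mapping $U$. This Generalized Split Feasibility Problem (GSFP) was carried over to Banach spaces in [3,4]. With one more fixed point constraint it becomes

$$\text{find } x\in\Gamma:=F(T)\cap A^{-1}(0)\cap B^{-1}(F(U)).\tag{1}$$

In 2022, Ugwunnadi, Jolaoso and Okeke [5] studied (1) in uniformly smooth, 2-uniformly convex spaces by means of the scheme

$$\begin{cases}w_n=J^{-1}\big(Jx_n-\gamma_nB^*(JBx_n-JUBx_n)\big),\\ z_n=J^{-1}\big(\beta_nJw_n+(1-\beta_n)JT_\lambda Q_{\mu_n}w_n\big),\\ y_n=J^{-1}\big(t_nJx_n+(1-t_n)Jz_n\big),\\ x_{n+1}=J^{-1}\big(\alpha_nJu_n+(1-\alpha_n)JQ_{\mu_n}y_n\big).\end{cases}\tag{2}$$

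Here $J$ is the duality mapping, $Q_\mu$ is the resolvent of $A$, $T_\lambda$ is a relaxation of $T$, and $u_n\to u$. Their main theorem states that $x_n$ converges strongly to the generalized projection $\Pi_\Gamma u$, with stepsizes that do not involve $\|B\|$. It assumes that $T$ and $U$ are demiclosed and demigeneralized with restricted constants, that $B$ is bijective, and that $\Gamma\ne\emptyset$. Related theorems for other classes of mappings and spaces, including $p$-uniformly convex spaces, appear in [6–8]. These results all assume that a solution exists, a property which an arbitrarily small change in the data can destroy.

For an inconsistent problem one usually seeks a *least-squares solution*, that is, a minimizer of $\operatorname{dist}(Bx,F(U))$ under the remaining constraints. This is well understood when projections onto the sets themselves are available; see Byrne [9], Combettes and Bondon [10], and the recent proximity-function methods in [11]. Less is known when the sets are given implicitly. Ogura and Yamada [12] minimize a smooth convex function over the bounded fixed point set of a nonexpansive mapping in finite dimensions, and show that the distance from the iterates to the solution set tends to zero. Best approximation pairs between two intersections in Euclidean space are computed in [13] for half-spaces, and in [14] under conditions that cover compact strictly convex sets. Hierarchical methods such as [15,16] obtain convergence to a selected point from error bounds or from conditions linking the parameters to the data. This leads to the following question.

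**Question A.** Is there a method for (1) which converges strongly to $\Pi_\Gamma u$ when $\Gamma\neq\emptyset$, and still converges strongly, to a least-squares solution or nearly so, when $\Gamma=\emptyset$?

We answer it for demiclosed demigeneralized mappings in uniformly smooth, $p$-uniformly convex spaces, assuming that a least-squares solution exists.

- Under a stability condition, the minimal discrepancy can be reached up to any factor $\tau>1$. The condition holds for all consistent problems and whenever a bound on one least-squares solution is known (Theorem 1).
- Under an interior point condition, the same method converges to the least-squares solution nearest to $u$ in the sense of the generalized projection. No error bound, compactness or uniqueness is needed (Theorem 1).
- A variant converges to that solution under a Hölder error bound whose constants are unknown (Theorem 2).
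- No method that accesses $T$ through its values can achieve $\tau=1$ in general, or do without both stability and the interior condition (Section 4).

To our knowledge, Theorem 1 for inconsistent problems and the impossibility results are new even in Hilbert spaces. The conclusion of [5] is recovered in Corollary 1, by a scheme different from (2).

Several ingredients are classical. Anchoring is due to Halpern [17], and relaxing a constraint to a multiple of the discrepancy follows Morozov's principle [18]. The use of normalized steps and an interior point to reach exactly feasible iterates goes back to Polyak [19]; see also [20]. Section 4 combines a resisting oracle in the manner of Nemirovski and Yudin [21] with a diagonal argument of the kind used in [22].

## 2. Preliminaries

Let $p\ge2$ and $1/p+1/q=1$. A real Banach space $E$ is *$p$-uniformly convex* if there is $k>0$ such that $\|x+y\|\le2-k\|x-y\|^p$ for all unit vectors $x,y$. Throughout this section, $E$ is uniformly smooth and $p$-uniformly convex. Every space $L_\nu$ with $1<\nu<\infty$ qualifies, with $p=\max\{2,\nu\}$.

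Such a space is reflexive. Its normalized duality mapping $J:E\to E^*$ is a homogeneous, norm-preserving bijection, uniformly continuous on bounded sets [23]. The Lyapunov functional

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$

satisfies $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$. We use the symbols $J$ and $\phi$ in every space. The next estimates are of Xu–Roach type [24].

**Lemma 1.** *There are $c,K>0$ such that, whenever $M=\|x\|+\|y\|>0$,*
$$cM^{2-p}\|x-y\|^p\le\phi(x,y)\le KM^{2-q}\|Jx-Jy\|^q.$$

**Proof.** By homogeneity we may take $M=1$. The case in which $x$ or $y$ vanishes is clear. Otherwise put $\hat x=x/\|x\|$, $\hat y=y/\|y\|$, $t=\|\hat x-\hat y\|$, $a=|\|x\|-\|y\||$ and $m=\min\{\|x\|,\|y\|\}$. Then $\|x-y\|\le a+mt$ and $1+\langle\hat x,J\hat y\rangle\le\|\hat x+\hat y\|\le2-kt^p$. Hence
$$\phi(x,y)=a^2+2\|x\|\|y\|(1-\langle\hat x,J\hat y\rangle)\ge a^p+2k(mt)^p\ge c\|x-y\|^p.$$
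Since also $\phi(x,y)\le2\|x-y\|\|Jx-Jy\|$, we get $\|x-y\|^{p-1}\le(2/c)\|Jx-Jy\|$. The upper bound follows. □

**Lemma 2** ([25]). *Let $D\subset E$ be nonempty, closed and convex. For each $x\in E$, the function $\phi(\cdot,x)$ has a unique minimizer $\Pi_Dx$ on $D$, and $\phi(z,\Pi_Dx)\le\phi(z,x)$ for all $z\in D$.*

For the ball $\mathbb B_\delta=\{x:\|x\|\le\delta\}$, the mapping $\Pi_{\mathbb B_\delta}$ is the radial retraction.

**Definition 1** ([26]). Let $\eta<1$. A mapping $S:E\to E$ with $F(S)\neq\emptyset$ is *$(\eta,0)$-demigeneralized* if
$$2\langle x-z,Jx-JSx\rangle\ge(1-\eta)\phi(x,Sx)\qquad(x\in E,\ z\in F(S)).$$
We call $S$ *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

The fixed point set of a demigeneralized mapping is closed and convex [26]. If $A:E\to2^{E^*}$ is maximal monotone and $\mu>0$, the resolvent $Q_\mu=(J+\mu A)^{-1}J$ is single-valued and everywhere defined [27], and $F(Q_\mu)=A^{-1}(0)$.

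**Lemma 3.** *If $A^{-1}(0)\neq\emptyset$, then $Q_\mu$ is $(0,0)$-demigeneralized and demiclosed.*

**Proof.** We have $\mu^{-1}(Jx-JQ_\mu x)\in AQ_\mu x$. For $z\in A^{-1}(0)$, monotonicity gives
$$2\langle x-z,Jx-JQ_\mu x\rangle\ge2\langle x-Q_\mu x,Jx-JQ_\mu x\rangle\ge\phi(x,Q_\mu x).$$
If $x_n\rightharpoonup x$ and $x_n-Q_\mu x_n\to0$, then $Jx_n-JQ_\mu x_n\to0$ in norm. Monotonicity yields $\langle v-x,v^*\rangle\ge0$ whenever $v^*\in Av$, and maximality gives $0\in Ax$. □

For $S:E\to E$ put
$$N_S(x)=\frac{Jx-JSx}{\|Jx-JSx\|}\ \text{ if }Sx\ne x,\qquad N_S(x)=0\ \text{ if }Sx=x.$$

**Lemma 4.** *Let $S$ be $(\eta,0)$-demigeneralized. There is $K>0$ such that, for all $x\in E$ and $z\in F(S)$, the number $\rho=\langle x-z,N_S(x)\rangle$ has the following properties:*

*(i) $\rho\ge0$ and $\|x-Sx\|\le K(\rho+\rho^{1/p}\|x\|^{1/q})$;*

*(ii) if $z+\mathbb B_s\subset F(S)$ and $\rho<s$, then $Sx=x$.*

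**Proof.** We may assume $t=\|x-Sx\|>0$. Put $M=\|x\|+\|Sx\|$. Then $\|Jx-JSx\|\le M\le3\max\{t,\|x\|\}$. By Definition 1 and Lemma 1, $\rho\ge\frac12(1-\eta)cM^{1-p}t^p$, which gives (i). If $z+\mathbb B_s\subset F(S)$, then $\langle x-z',N_S(x)\rangle\ge0$ for all $z'\in z+\mathbb B_s$. As $\|N_S(x)\|=1$, this forces $\rho\ge s$. □

**Lemma 5** (cf. [28]). *Let $a_n\ge0$, $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. If $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\sigma_n$ for all large $n$, then $0\le\limsup a_n\le\limsup\sigma_n$.*

**Proof.** For real $M>\limsup\sigma_n$ we eventually have $(a_{n+1}-M)^+\le(1-\alpha_n)(a_n-M)^+$. Thus $(a_n-M)^+\to0$. □

## 3. Results

The following assumptions hold throughout this section.

- $E_1$ and $E_2$ are uniformly smooth, $p$-uniformly convex real Banach spaces, and $B:E_1\to E_2$ is bounded and linear.
- $T:E_1\to E_1$ and $U:E_2\to E_2$ are demiclosed, and are $(\eta,0)$- and $(\theta,0)$-demigeneralized, respectively, for some $\eta,\theta<1$.
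- $A:E_1\to2^{E_1^*}$ is maximal monotone, $\mu>0$ is fixed, and $C:=F(T)\cap A^{-1}(0)\ne\emptyset$.

Define
$$\Delta=\inf_{x\in C}\operatorname{dist}(Bx,F(U)),\qquad\Gamma_\delta=\{x\in C:\operatorname{dist}(Bx,F(U))\le\delta\}.$$
Thus $\Gamma_0=\Gamma$, and $\Gamma_\Delta$ is the set of least-squares solutions. We assume that $\Gamma_\Delta\neq\emptyset$ and fix a closed convex set $D\subset E_1$ that meets $\Gamma_\Delta$. The choice $D=E_1$ is always allowed.

The convex set $B(C)-F(U)$ then has a unique element $w^*$ of least norm, the *gap vector*. It satisfies $\|w^*\|=\Delta$, and $Bz-w^*\in F(U)$ for every $z\in\Gamma_\Delta$. Put
$$r(x,y)=\max\{\|x-Tx\|,\|x-Q_\mu x\|,\|y-Uy\|\},$$
$$\Delta_t=\inf\{\|Bx-y\|:x\in D,\ y\in E_2,\ r(x,y)\le t\}\qquad(t\ge0).$$
Clearly $\Delta_t\le\Delta_0=\Delta$. We shall need one of two conditions.

**(S)** $\Delta_t\to\Delta$ as $t\downarrow0$.

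**(E)** There is $z_0\in C\cap D$ such that each of the sets $F(T)$ and $A^{-1}(0)$ either contains $D$ or has $z_0$ as an interior point. Moreover, $F(U)$ has an interior point or $U\circ U=U$.

In particular, (E) holds with $D=E_1$ when $C$ and $F(U)$ have nonempty interiors. Write $g=N_T+N_{Q_\mu}$ and $h=N_U$.

**Theorem 1.** *Under the above assumptions, suppose that (S) or (E) holds. Let $\tau>1$ and $u_n\to u$ in $E_1$. Given $\bar x_1\in D$, $x_1\in E_1$, $\bar w_1=w_1=0$ and $d_0=+\infty$, compute*

$$\begin{cases}\bar y_n=B\bar x_n-\bar w_n,\\ \bar x_{n+1}=\Pi_DJ^{-1}\big[(1-\alpha_n)J\bar x_n-\frac{\gamma_n}{\varepsilon_n}\big(g(\bar x_n)+B^*h(\bar y_n)\big)\big],\\ \bar w_{n+1}=J^{-1}\big[(1-\alpha_n)J\bar w_n+\gamma_nh(\bar y_n)\big].\end{cases}\tag{3}$$

*If $T\bar x_n=Q_\mu\bar x_n=\bar x_n$ and $U(U\bar y_n)=U\bar y_n$, set $d_n=\min\{d_{n-1},\|B\bar x_n-U\bar y_n\|\}$. Otherwise set $d_n=d_{n-1}$. Then compute*

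$$\begin{cases}\delta_n=\min\{\tau\|\bar w_n\|,\ d_n\},\\ y_n=Bx_n-w_n,\\ x_{n+1}=J^{-1}\big[\alpha_nJu_n+(1-\alpha_n)Jx_n-\gamma_n\big(g(x_n)+B^*h(y_n)\big)\big],\\ w_{n+1}=\Pi_{\mathbb B_{\delta_n}}J^{-1}\big[(1-\alpha_n)Jw_n+\frac{\gamma_n}{\varepsilon_n}h(y_n)\big].\end{cases}\tag{4}$$

*Assume that*

*(C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

*(C2) $\varepsilon_n\in(0,1]$ is nonincreasing and tends to $0$;*

*(C3) $\gamma_n>0$, $\ \omega_n:=\alpha_n/(\gamma_n\varepsilon_n^p)\to0$ and $(\gamma_n/\varepsilon_n)^q/\alpha_n\to0$.*

*Then:*

*(i) $\bar w_n\to w^*$ strongly, and $\delta_n$ converges to a number $\delta\in[\Delta,\tau\Delta]$;*

*(ii) $x_n$ converges strongly to $z^*=\Pi_{\Gamma_\delta}u$; in particular, $z^*\in C$ and $\operatorname{dist}(Bz^*,F(U))\le\tau\Delta$;*

*(iii) if $\Gamma\ne\emptyset$ or (E) holds, then $\delta=\Delta$, so that $z^*=\Pi_{\Gamma_\Delta}u$.*

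**Remark 1.** For $\delta\ge\Delta$ the set $\Gamma_\delta$ is nonempty, closed and convex, so $z^*$ is well defined. Any sequence satisfying (C1) can be completed by
$$\gamma_n=\alpha_n^{1-1/(2p)},\qquad\varepsilon_n=\sup_{k\ge n}\alpha_k^{1/(4p^2)}.\tag{5}$$
Indeed, the two quotients in (C3) are then at most $\alpha_n^{1/(4p)}$ and $\alpha_n^{q(2p-1)/(4p^2)}$, respectively. The method uses none of $\|B\|$, $\eta$, $\theta$ and $\Delta$, and it is not told whether the problem is consistent.

**Remark 2.** Condition (S) is trivial if $\Gamma\neq\emptyset$, since then $\Delta=0$. It also holds in each of the following cases:

- $D$ is bounded;
- $T$ has bounded range, or $A$ has bounded domain;
- $B$ is bounded below (for instance bijective) and $U$ has bounded range.

To see this, choose $x_k\in D$ and $y_k\in E_2$ with $r(x_k,y_k)\to0$ and $\|Bx_k-y_k\|\to\lim_{t\downarrow0}\Delta_t$. In each case both sequences are bounded. By demiclosedness, a weak cluster point $(x,y)$ lies in $C\times F(U)$. Hence $\Delta\le\|Bx-y\|\le\lim_{t\downarrow0}\Delta_t$.

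**Proof of Theorem 1.** We proceed in four steps.

**Step 1: an estimate for one update.** Put $\lambda_n=\gamma_n/\varepsilon_n$. By (C2) and (C3), $\lambda_n\to0$ and $\alpha_n=O(\lambda_n)$. Each of the four updates in (3) and (4) has the form
$$v_{n+1}=\Pi_{D_n}v_n^+,\qquad Jv_n^+=\alpha_nJe_n+(1-\alpha_n)Jv_n-\zeta_n.$$
Here $D_n$ is closed and convex (possibly the whole space), $e_n$ is $0$ or $u_n$, and $\|\zeta_n\|\le(2+\|B\|)\lambda_n$. The difference $\phi(z,v)-\phi(v_n,v)$ is an affine function of $Jv$. Therefore
$$\phi(z,v_n^+)=(1-\alpha_n)\phi(z,v_n)+\alpha_n[\phi(z,e_n)-\phi(v_n,e_n)]-2\langle v_n-z,\zeta_n\rangle+\phi(v_n,v_n^+).$$

Since $\{e_n\}$ is bounded, we have $\|Jv_n^+-Jv_n\|=O(\lambda_n)(1+\|v_n\|)$ and $\|v_n\|+\|v_n^+\|=O(1+\|v_n\|)$. Lemma 1 gives
$$\phi(v_n,v_n^+)=O(\lambda_n^q)(1+\|v_n\|)^2=O(\lambda_n^q)\big(1+\phi(v_n,e_n)\big).$$
By Lemma 2 there is thus a constant $K$, common to the four updates, such that with $\kappa_n=K\lambda_n^q/\alpha_n\to0$ and for all $z\in D_n$,
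$$\begin{aligned}\phi(z,v_{n+1})\le{}&(1-\alpha_n)\phi(z,v_n)-2\langle v_n-z,\zeta_n\rangle\\&+\alpha_n\big[\phi(z,e_n)-(1-\kappa_n)\phi(v_n,e_n)+\kappa_n\big].\end{aligned}\tag{6}$$

**Step 2: convergence to the gap vector.** Fix $\hat z\in\Gamma_\Delta\cap D$ and put $\hat y=B\hat z-w^*\in F(U)$. For $z\in C\cap D$ and $y\in F(U)$, let $w=Bz-y$ and
$$b_n=\phi(w,\bar w_n)+\varepsilon_n\phi(z,\bar x_n),\qquad\bar\rho_n=\langle\bar x_n-z,g(\bar x_n)\rangle+\langle\bar y_n-y,h(\bar y_n)\rangle.$$
By Lemmas 3 and 4, $\bar\rho_n$ is a sum of three nonnegative terms. Add (6) for $\bar w_n$ to $\varepsilon_n$ times (6) for $\bar x_n$. Since $\varepsilon_{n+1}\le\varepsilon_n\le1$ and $B(\bar x_n-z)-(\bar w_n-w)=\bar y_n-y$, we obtain
$$b_{n+1}\le(1-\alpha_n)b_n+\alpha_n\bar\sigma_n,\tag{7}$$
where
$$\bar\sigma_n=\|w\|^2-(1-\kappa_n)\big(\|\bar w_n\|^2+\varepsilon_n\|\bar x_n\|^2\big)-\frac{2\gamma_n}{\alpha_n}\bar\rho_n+\varepsilon_n\|z\|^2+2\kappa_n.\tag{8}$$

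Consider any set of indices on which $\bar\sigma_n$ is bounded below. On this set, (8) gives $\|\bar w_n\|=O(1)$, $\|\bar x_n\|=O(\varepsilon_n^{-1/2})$ and $\bar\rho_n=O(\alpha_n/\gamma_n)$. It follows that $\|\bar y_n\|=O(\varepsilon_n^{-1/2})$ as well. By Lemma 4(i), on this set we have
$$\|\bar w_n\|=O(1),\qquad\bar\rho_n=O(\omega_n),\qquad\bar r_n:=r(\bar x_n,\bar y_n)=O(\omega_n^{1/p}).\tag{9}$$
The sequence $\bar\sigma_n$ is bounded above, and $\limsup\bar\sigma_n\ge0$ by Lemma 5. Choose an infinite set $\mathcal N$ along which $\bar\sigma_n$ tends to its upper limit. Then (9) holds along $\mathcal N$.

*Case I: (S) holds.* Take $(z,y)=(\hat z,\hat y)$, so that $w=w^*$. Along $\mathcal N$,
$$\|\bar w_n\|=\|B\bar x_n-\bar y_n\|\ge\Delta_{\bar r_n}\to\Delta.$$
Hence $\limsup\bar\sigma_n\le0$ by (8). Lemma 5 gives $b_n\to0$. In particular $\{\bar w_n\}$ is bounded, and $\bar w_n\to w^*$ by Lemma 1.

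*Case II: (E) holds.* Let $y_0$ be an interior point of $F(U)$ if there is one, and let $y_0=\hat y$ otherwise. For $s\in(0,1)$ take
$$(z,y)=(1-s)(\hat z,\hat y)+s(z_0,y_0).$$
Each of $F(T)$ and $A^{-1}(0)$ either contains every $\bar x_n$ or has $z$ as an interior point. Likewise, $y$ is interior to $F(U)$ or $U\circ U=U$. Since $\bar\rho_n\to0$ along $\mathcal N$, Lemma 4(ii) shows that $\bar x_n\in C$ and $U\bar y_n\in F(U)$ for all large $n\in\mathcal N$. For these $n$ the test defining $d_n$ succeeds. Every finite $d_n$ is the norm of an element of $B(C)-F(U)$, so
$$\Delta\le d_n\le\|B\bar x_n-U\bar y_n\|\le\|\bar w_n\|+\bar r_n.\tag{10}$$
By (8), (10) and Lemma 5,
$$\limsup_{n\to\infty}\phi(w,\bar w_n)\le\|w\|^2-\Delta^2.$$
Thus $\{\bar w_n\}$ is bounded. As $s\to0$ we have $w\to w^*$, and the right-hand side tends to $0$. Lemma 1 yields $\bar w_n\to w^*$. Since $d_n$ is nonincreasing, (10) for any one value of $s$ now gives $d_n\to\Delta$.

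**Step 3: the levels.** In both cases $d_n$ decreases to some $d_\infty\in[\Delta,+\infty]$. Hence $\delta_n\to\delta=\min\{\tau\Delta,d_\infty\}\in[\Delta,\tau\Delta]$, which proves (i). Moreover, $\delta=\Delta$ if $\Delta=0$ or (E) holds. Because $\tau>1$, we have $\tau\|\bar w_n\|\ge\Delta$ for large $n$. Therefore
$$\delta_n\to\delta<\infty,\qquad\delta_n\ge\Delta\ \text{ for all large }n.\tag{11}$$

**Step 4: convergence of $\{x_n\}$.** This step uses no property of $\delta_n$ other than (11). Let $y^*$ be the point of $F(U)$ nearest to $Bz^*$. For $s\in(0,1)$ put
$$(z,y)=(1-s)(z^*,y^*)+s(\hat z,\hat y),\qquad w=Bz-y.$$
Then $\|w\|\le(1-s)\delta+s\Delta$. This bound is less than $\delta$ if $\delta>\Delta$, and equals $\Delta$ otherwise. In either case (11) gives $w\in\mathbb B_{\delta_n}$ for large $n$. Set
$$a_n=\phi(z,x_n)+\varepsilon_n\phi(w,w_n),\qquad\rho_n=\langle x_n-z,g(x_n)\rangle+\langle y_n-y,h(y_n)\rangle\ge0.$$
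Add (6) for $x_n$ to $\varepsilon_n$ times (6) for $w_n$, and discard the nonpositive term containing $\|w_n\|^2$. For large $n$ this gives $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\sigma_n$, where
$$\sigma_n=\phi(z,u_n)-(1-\kappa_n)\phi(x_n,u_n)-\frac{2\gamma_n}{\alpha_n}\rho_n+\varepsilon_n\|w\|^2+2\kappa_n.$$

As before, $0\le\limsup\sigma_n<\infty$. Pass to a subsequence along which $\sigma_n$ tends to its upper limit. Along it, $x_n$ is bounded and $\rho_n\to0$. Since $\|w_n\|\le\delta_{n-1}$, the points $y_n$ are bounded too, and $r(x_n,y_n)\to0$ by Lemma 4(i).

Along a further subsequence, $x_n\rightharpoonup x'$ and $w_n\rightharpoonup w'$ with $\|w'\|\le\delta$. Demiclosedness gives $x'\in C$ and $Bx'-w'\in F(U)$, so $x'\in\Gamma_\delta$. Since $Ju_n\to Ju$ in norm, along this subsequence
$$\liminf\phi(x_n,u_n)\ge\phi(x',u)\ge\phi(z^*,u).$$
Lemma 5 now gives, for the whole sequence,
$$\limsup_{n\to\infty}\phi(z,x_n)\le\limsup_{n\to\infty}\sigma_n\le\phi(z,u)-\phi(z^*,u).$$
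Thus $\{x_n\}$ is bounded. Letting $s\to0$ and using Lemma 1, we conclude that $x_n\to z^*$. This proves (ii) and (iii). □

When the convergence in (S) has a Hölder rate, a different choice of levels gives the exact least-squares solution without interior points.

**Theorem 2.** *Under the standing assumptions of this section, suppose that*
$$\Delta-\Delta_t=O(t^\vartheta)\quad(t\downarrow0)\tag{12}$$
*for some $\vartheta>0$, which need not be known. Let $u_n\to u$ and $\alpha_n=1/(n+1)$, and choose $\gamma_n,\varepsilon_n$ by (5). Run (3) and (4), with the first line of (4) replaced by*
$$\delta_n=\|\bar w_n\|+\frac1{\log(n+1)}.$$
*Then $\|\bar w_n-w^*\|=O(n^{-\beta})$ for some $\beta>0$, and $x_n\to\Pi_{\Gamma_\Delta}u$ strongly.*

**Proof.** Use (7) and (8) with $(z,y)=(\hat z,\hat y)$. On the set $\{n:\bar\sigma_n\ge0\}$, estimates (9) and (12) give
$$\Delta^2-\|\bar w_n\|^2\le2\Delta(\Delta-\Delta_{\bar r_n})=O(\omega_n^{\vartheta/p}).$$
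Hence
$$\max\{\bar\sigma_n,0\}=O(\omega_n^{\vartheta/p}+\varepsilon_n+\kappa_n)=O(n^{-\beta'})$$
for some $\beta'\in(0,1)$. Inequality (7) reads $(n+1)b_{n+1}\le nb_n+\bar\sigma_n$, so $b_n=O(n^{-\beta'})$. Lemma 1 gives the stated rate with $\beta=\beta'/p$. Consequently (11) holds with $\delta=\Delta$, and Step 4 applies. □

Condition (12) follows from an error bound
$$\operatorname{dist}(x,C)+\operatorname{dist}(y,F(U))\le K\,r(x,y)^\vartheta,$$
valid for $x\in D$ and small $r(x,y)$. Bounds of this type were used for nonexpansive mappings in Hilbert spaces by Xu [16].

We record three consequences of Theorem 1. The first, obtained with $D=E_1$, contains the conclusion of the main theorem of [5].

**Corollary 1.** *Let the spaces and operators be as at the start of this section, and let $\Gamma\neq\emptyset$. If $u_n\to u$ and (C1)–(C3) hold, then the sequence $\{x_n\}$ given by (3) and (4) with $D=E_1$ converges strongly to $\Pi_\Gamma u$.*

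Next, let $A$ be the normal cone operator of $D$, and let $U=\Pi_Q$ for a nonempty closed convex set $Q\subset E_2$. Then $A^{-1}(0)=D$ and $U\circ U=U$. Also, $U$ is the resolvent of the normal cone operator of $Q$, so Lemma 3 applies to it.

**Corollary 2.** *With these choices of $A$ and $U$, suppose that $D\cap\operatorname{int}F(T)\ne\emptyset$ and that $\operatorname{dist}(Bx,Q)$ attains its minimum on $D\cap F(T)$. Then the sequence $\{x_n\}$ of Theorem 1 converges strongly to the generalized projection of $u$ onto the set of minimizers.*

Finally, take $E_1=E_2=D$, $A=0$ and $B=I$. This is the problem of [13,14], here for sets with interior points and without finite dimension, compactness or uniqueness.

**Corollary 3.** *Suppose that $F(T)$ and $F(U)$ have nonempty interiors and that the distance between them is attained. Then the pairs $(x_n,\ x_n-\bar w_n)$ of Theorem 1 converge strongly to a pair in $F(T)\times F(U)$ that attains this distance.*

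## 4. Examples

We now show that the restrictions in Theorem 1 are not peculiar to our scheme. Let $E_1=E_2=H=H_0\times\mathbb R$, where $H_0$ is a separable Hilbert space. Let $A=0$ and $B=I$, and let $U$ be the metric projection onto a fixed half-space. Only $T$ varies. It is firmly nonexpansive with a fixed point, and hence is $(0,0)$-demigeneralized and demiclosed.

We call $T$ *regular* if $\min\{1,\operatorname{dist}(x,F(T))\}\le K\|x-Tx\|$ for some $K$ and all $x$. For such $T$, (12) holds with $\vartheta=1$.

A *method* is any procedure which, at step $n$, evaluates $T$ at a point $\xi_n$ and then outputs a point $x_n$. Both points may depend arbitrarily on a random seed and on the values of $T$ already received, which we call *answers*. We require only that $\xi_n$ and $x_n$ be random variables for each $T$. A scheme with several evaluations per iteration, such as (2) or (3)–(4), takes this form when its outputs are repeated.

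**Lemma 6.** *Let $P_1\supset P_2\supset\cdots$ be closed convex subsets of $H_0$ with $P=\bigcap_jP_j\ne\emptyset$, and let $V_j\subset H$ be open. Suppose a method has the following property: for every $j$, every $a\in[0,1]$ and every regular firmly nonexpansive $T$ with $F(T)=P_j\times\{a\}$, almost surely $x_n\in V_j$ for all large $n$.*

*Then there are $a\in[0,1]$, a firmly nonexpansive $T$ with $F(T)=P\times\{a\}$, and integers $n_1<n_2<\cdots$ such that, almost surely, $x_{n_j}\in V_j$ for all large $j$.*

**Proof.** For a continuous convex function $f$ on $H$, let $T_f=(I+\partial f)^{-1}$. This mapping is firmly nonexpansive, and its fixed points are the minimizers of $f$ [29]. Since the subdifferential is local,
$$\tilde f=f\text{ near }T_f\xi\quad\Longrightarrow\quad T_{\tilde f}\xi=T_f\xi.\tag{13}$$
Fix $v\in P$ and put $m(x)=1+\|x-(v,0)\|$. Then $\operatorname{dist}(x,P_j\times L)\le m(x)$ for every nonempty $L\subset[0,1]$.

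Start with $\psi_0=0$, $L_0=[0,1]$, $k_0=n_0=0$ and $c_1=1$. For $j\ge1$ we construct a convex 1-Lipschitz function $\psi_j\ge\psi_{j-1}$, integers $k_j>k_{j-1}$ and $n_j>n_{j-1}$, a closed dyadic interval $L_j\subset L_{j-1}$ of length $2^{-k_j}$, and $c_{j+1}\in(0,c_j]$, such that:

(a) $\psi_j^{-1}(0)=P_j\times L_j$ and $\psi_j\le\max\{\psi_{j-1},c_jm\}$;

(b) with probability greater than $1-2^{-j}$, the run on $T_{\psi_j}$ has $x_{n_j}\in V_j$, and $\psi_j>c_{j+1}m$ at each of its first $n_j$ answers.

Suppose stage $j-1$ is complete. For irrational $a\in L_{j-1}$ and $k\ge k_{j-1}$, let $L^k(a)$ be the closed dyadic interval of length $2^{-k}$ containing $a$. Define
$$f_{a,l}=\max\Big\{\psi_{j-1},\ \max_{k_{j-1}\le k\le l}c_j2^{-k}\operatorname{dist}\big(\cdot,P_j\times L^k(a)\big)\Big\},\qquad f_a=\sup_lf_{a,l}.$$
These functions are convex and 1-Lipschitz, and $f_a^{-1}(0)=S_a:=P_j\times\{a\}$.

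*The mapping $T_{f_a}$ is regular.* Write $d(x)=\operatorname{dist}(x,S_a)$. Then $f_a\ge c_j2^{-k}(d-2^{-k})$ for all $k\ge k_{j-1}$. Where $d>0$, taking the least such $k$ with $2^{-k}\le d/2$ gives $f_a\ge c'd\min\{1,d\}$ for a constant $c'>0$. For $\pi=T_{f_a}x$, the subgradient inequality gives $f_a(\pi)\le\|x-\pi\|\,d(\pi)$. Therefore
$$\min\{1,d(x)\}\le\min\{1,d(\pi)\}+\|x-\pi\|\le(1+1/c')\|x-\pi\|.$$

*An evaluation away from the hyperplane $H_0\times\{a\}$ depends on finitely many digits of $a$.* Let $\xi\notin H_0\times\{a\}$, and put $\pi=T_{f_a}\xi$ and $e=(0,1)$. Suppose that $\pi\in S_a$. Since $a$ is interior to each $L^l(a)$, for every $l$ we have $0\le f_a(\pi+te)\le2^{-l}|t|$ when $|t|$ is small. Hence the subgradient $\xi-\pi$ is orthogonal to $e$, contrary to the choice of $\xi$.

Thus $f_a(\pi)>0$. As $f_{a,l}\le f_a\le\max\{f_{a,l},2^{-l}m\}$, the functions $f_{a,l}$ and $f_a$ agree near $\pi$ for all large $l$. By (13),
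$$T_{f_{a,l}}\xi=\pi\quad\text{and}\quad f_{a,l}(\pi)>0\qquad\text{for all large }l.\tag{14}$$

*Choice of $a$.* There are only countably many distinct functions $f_{a,l}$. In the run on each corresponding mapping, the last coordinate of each $\xi_n$ is a random variable with at most countably many atoms. Choose an irrational $a\in L_{j-1}$ that is an atom of none of these variables. Almost surely, none of these runs evaluates its mapping at a point of $H_0\times\{a\}$.

On this event, induction on $n$ using (14) shows the following. For each $n$ and all sufficiently large $l$, the runs on $T_{f_a}$ and $T_{f_{a,l}}$ agree through step $n$, and $f_{a,l}>0$ at their first $n$ answers.

Since $T_{f_a}$ is regular, there is $n_j>n_{j-1}$ such that its run has $x_{n_j}\in V_j$ with probability greater than $1-2^{-j}$. Set $\psi_j=f_{a,k_j}$ and $L_j=L^{k_j}(a)$, taking first $k_j$ sufficiently large and then $c_{j+1}$ sufficiently small. This gives (a) and (b).

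Finally, let $\psi=\sup_j\psi_j$ and $T=T_\psi$. The function $\psi$ is convex and 1-Lipschitz. Its zero set is $P\times\bigcap_jL_j$, and $\bigcap_jL_j$ is a singleton. By (a), $\psi_j\le\psi\le\max\{\psi_j,c_{j+1}m\}$. On the event in (b), $\psi$ therefore equals $\psi_j$ near each of the first $n_j$ answers. By (13), the runs on $T$ and $T_{\psi_j}$ then agree through step $n_j$. The Borel–Cantelli lemma completes the proof. □

**Example 1** (the factor $\tau>1$ is necessary). Let $H_0=\mathbb R^2$ with coordinates $(s,t)$, and let $F(U)=\{t\le-2\}\subset\mathbb R^3$.

*Suppose that a method converges almost surely to a least-squares solution for every regular firmly nonexpansive $T$ with $\emptyset\neq F(T)\subset[-1,1]^3$. Then it diverges almost surely for some firmly nonexpansive $T$ with $\emptyset\ne F(T)\subset[-1,1]^3$.*

Take
$$P_j=\big\{(s,t):|s|\le1,\ 1-2^{-j}(3+(-1)^js)\le t\le1\big\}.$$
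These sets decrease, because $2^{-j}(3+(-1)^js)\in[2^{1-j},2^{2-j}]$. Their intersection is $[-1,1]\times\{1\}$. If $F(T)=P_j\times\{a\}$, the unique least-squares solution has $s=(-1)^j$. Lemma 6 with $V_j=\{(-1)^js>1/2\}$ proves the claim.

All these problems satisfy (S) with $D=[-1,1]^3$. Hence no method satisfies Theorem 1(ii) with $\tau=1$, and the first requirement in (E) cannot be dropped from Theorem 1(iii). Also, no single method can have both the convergence guarantee of Theorem 1 and the exactness of Theorem 2.

**Example 2** (uniqueness does not help in infinite dimensions). Let $H_0=\ell_2$ with unit vectors $e_j$, and let $F(U)=\{(v,a):\sum_k2^{-k}v_k\ge1\}$.

*Suppose that a method almost surely converges strongly to a least-squares solution for every regular firmly nonexpansive $T$ with $\emptyset\neq F(T)\subset\mathbb B_2$. Then it almost surely fails to converge strongly for some firmly nonexpansive $T$ whose fixed point set is a single point of $\mathbb B_2$.*

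Take
$$P_j=\Big\{v\in\ell_2:v\ge0,\ v_k=0\text{ for }k<j,\ \sum_kv_k\le1\Big\},$$
so that $P=\{0\}$. If $F(T)=P_j\times\{a\}$, the unique least-squares solution is $(e_j,a)$. Apply Lemma 6 with $V_j=\{(v,a):\|v-e_j\|<1/2\}$. These sets are at mutual distance $\sqrt2-1$, so the outputs are not Cauchy.

**Example 3** (conditions (S) and (E) cannot both be omitted). Let $H_0=\mathbb R^2$ and $F(U)=\{t\le-1\}\subset\mathbb R^3$.

*Suppose that a method converges almost surely to a point of $\Gamma$ whenever $T$ is firmly nonexpansive and $\Gamma\ne\emptyset$. Then its outputs are almost surely unbounded for some firmly nonexpansive $T$ with $\Delta=1$ and $\Gamma_\Delta\ne\emptyset$.*

Take $P_j=\{(s,t):s\ge0,\ -s/j\le t\le0\}$. If $F(T)=P_j\times\{a\}$, then $\emptyset\ne\Gamma\subset\{s\ge j\}$. Apply Lemma 6 with $V_j=\{s>j-1\}$. The resulting mapping has $F(T)=[0,\infty)\times\{0\}\times\{a\}$, and every point of this set is at distance $1$ from $F(U)$.

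## 5. Conclusions

For demiclosed demigeneralized mappings in uniformly smooth, $p$-uniformly convex spaces, the consistency assumption of [5] can be replaced by the existence of a least-squares solution together with (S) or (E). One explicit method then converges strongly. It solves consistent problems exactly, finds the exact least-squares solution under (E), and comes within any prescribed factor $\tau>1$ of the minimal discrepancy under (S). The examples show that no method based on evaluations of $T$ can remove this factor or omit both conditions. We give no convergence rate for $\{x_n\}$, and the parameters in (5) have not been optimized.
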